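\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\Lap}{\operatorname{Lap}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Optimal Algorithms for Differentially Private Distributed Learning of Decision Trees and Finite Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, how much data $k\ge2$ entities need to learn a common classifier with error $\varepsilon$ when each must guarantee $(\alpha,\delta)$-differential privacy for its own records. For a finite class $\cC$ on a domain $X$, the worst-case sample complexity is $\widetilde\Theta(k\sqrt{\log|X|}\,\log|\cC|/(\alpha\varepsilon))$. This is the distributed counterpart of the private Occam's razor. For decision trees over a splitting class $H$ with weak learning advantage $\gamma$, it is $\widetilde\Theta(\sqrt{k|H|}/(\alpha\gamma\varepsilon))$. Both lower bounds allow unlimited interaction and arbitrary output classifiers. We also show that the second rate can be attained, by a linear classifier, with only $\widetilde O(\sqrt{|H|}/(\gamma\varepsilon))$ bits from each entity. The square root of $|H|$ in this communication bound is necessary even without privacy.
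\end{abstract}

\section{Introduction}
The data needed for a prediction task often belongs to several organizations, and no one of them holds a representative sample. Suppose that a specialist clinic has the records of patients with a rare disease, while a biobank has the records of healthy volunteers. Neither can train a diagnostic rule alone. Each is trusted by its own participants, but neither is allowed to hand its records to the other.

Differential privacy \cite{DMNS} lets such entities cooperate: each one adds noise to whatever it says about its records. When one curator holds all the data, the cost of this noise is small. The \emph{private Occam's razor} \cite{KLNRS} learns any finite class $\cC$ to error $\varepsilon$ from $O(\log|\cC|/(\alpha\varepsilon))$ records, where $\alpha$ is the privacy parameter. We know of no comparable tight bound for the distributed setting of Balcan, Blum, Fine and Mansour \cite{BBFM}, in which $k$ entities hold differently distributed data.

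Decision trees show how wide the gap is. Wang, Dick and Balcan \cite{WDB} gave the first guarantees for private distributed top-down tree learning. With a splitting class $H$ of advantage $\gamma$, their NoisyCounts method uses $\widetilde O(M^3k|H|/(\alpha\gamma^2\varepsilon^2))$ records, where $M=(1/\varepsilon)^{O(\log(1/\varepsilon)/\gamma^2)}$ is the size of the tree. They single out the factor $|H|$, which is absent on one machine, as problematic. To reduce both noise and communication they propose a second method, LocalRNM, but it has no utility guarantee.

In this work, we ask what the best possible protocol achieves. Our contributions are the following. Tightness is up to logarithmic factors, for polynomially small $\delta$, in the parameter ranges given in the theorems.
\begin{enumerate}
\item We prove a distributed private Occam's razor (Theorem \ref{thm:occam}). The worst-case sample complexity of learning a finite class is
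\[
\widetilde\Theta\left(k\sqrt{\log|X|}\cdot\frac{\log|\cC|}{\alpha\varepsilon}\right).
\]
The upper bound has every entity publish private synthetic data. The lower bound, our main technical result, shows that for some classes no interactive protocol does substantially better.
\item We show that learning a decision tree under the Weak Learning Assumption takes $\widetilde\Theta(\sqrt{k|H|}/(\alpha\gamma\varepsilon))$ records (Theorem \ref{thm:trees}). The size of the tree does not enter the bound.
\item We give a provably accurate protocol that meets the two goals of LocalRNM (Theorem \ref{thm:comm}). Each entity sends $\widetilde O(\sqrt{|H|}/(\gamma\varepsilon))$ bits, and the sample complexity remains optimal. Under pure privacy, the notion used in \cite{WDB}, its sample complexity grows as $|H|^{3/4}$. It outputs a linear classifier, and we prove that this change is needed: for shallow trees, communication and pure-privacy sample complexity are both nearly linear in $|H|$.
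\end{enumerate}

\subsection{Related Works}
Kearns and Mansour \cite{KM} analyzed top-down tree learning as boosting, and private versions of that analysis appear in \cite{WDB,NH}. Distributed boosting and private distributed learning were studied in \cite{BBFM}. Our algorithms are assembled from familiar parts: private multiplicative weights \cite{HR,HLM}, noisy mirror descent in $\ell_1$ geometry \cite{AFKT}, sampling from a voting classifier \cite{SFBL}, and random-direction gradient estimates \cite{NS}. The first two algorithms are fairly direct combinations. The third relies on a cancellation between two coupled updates that we have not seen elsewhere.

McGregor et al.\ \cite{MMPRTV} proved that two-party privacy is less accurate than central privacy for certain numerical functions. We use their observation that a pure private protocol reveals $O(\alpha n)$ information. Lower bounds for private selection and sparse estimation are known in the local \cite{DuR}, pan-private and shuffle \cite{CU}, and noisy aggregation \cite{AFNNTZ} models. The hard instances there have identically distributed records, so an entity with half of the data would solve them alone. Rates without a trusted server are also known for convex optimization \cite{LR} and for estimation \cite{CCV}. Bun, Ullman and Vadhan \cite{BUV} showed that a factor $\sqrt{\log|X|}$ is needed to release answers to many queries. This does not imply our bound, because a learner need not release any such answers.

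Our lower bounds borrow several ideas. Bounds on the Fisher information of a private transcript appear in \cite{BCO,CCV}. Lemma \ref{lm:cut} and the idea of planting one large gap among many small ones are due to Bar-Yossef et al.\ \cite{BJKS}. The hard class in Theorem \ref{thm:occam} adapts syndrome-based fuzzy extractors \cite{DORS} and error correction in the bounded storage model \cite{Ding}. It is analyzed by hypercontractivity as in \cite{GKKRW}, and by a party-by-party comparison in the spirit of \cite{DS}.

\section{Preliminaries}
A record is a pair $(x,y)\in X\times\{\pm1\}$. A set of records is \emph{realizable} by a class $\cC$ if some $f\in\cC$ labels all of them correctly. Throughout, $k\ge2$, $0<\alpha\le1$, $0<\varepsilon\le1/8$ and $0\le\delta\le1/2$. The letters $c$ and $C$ denote small and large positive absolute constants, which may change from line to line.

\subsection{Decision Trees and Weak Learning}
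Let $H\subseteq\{\pm1\}^X$ be a finite splitting class. A decision tree over $H$ evaluates a function from $H$ at each internal node and has a label at each leaf.

\begin{definition}
A set of records satisfies the \emph{Weak Learning Assumption} with advantage $\gamma\in(0,1/2]$ if, for every distribution on these records, some $h\in H$ has error at most $\frac12-\gamma$.
\end{definition}

\noindent The assumption is thus imposed on the data, not on all of $X$. For $z=(x,y)$, let $a(z)=(y\,h(x))_{h\in H}$. By the minimax theorem, the assumption is equivalent to the existence of a probability vector $w^*$ on $H$ with
\begin{equation}\label{eq:margin}
\ip{w^*}{a(z)}\ge2\gamma\qquad\text{for all the records }z.
\end{equation}

\subsection{Differential Privacy}
A randomized map $\mathcal A$ is $(\alpha,\delta)$-private if $\Pr(\mathcal A(S)\in O)\le e^\alpha\Pr(\mathcal A(S')\in O)+\delta$ for all events $O$ and all datasets $S,S'$ that differ by replacing one record. The case $\delta=0$ is called \emph{pure}. The standard facts that we use are stated in Appendix \ref{app:facts}.

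\subsection{Distributed Setting with Privacy Constraints}
Entity $j\in[k]$ holds a dataset $S^j$ of public size, and there are $n$ records in total. The entities write messages on a public board for any finite number of rounds, using private and shared randomness. The transcript $\Pi$ consists of the messages and the shared randomness, and it determines the output classifier $T$. Communication is the expected number of bits written, on the worst dataset. Shared randomness is not counted.

A protocol is $(\alpha,\delta)$-private if the map from the data to $\Pi$ is. Our lower bounds assume only this. Our algorithms satisfy the stronger requirement of \cite{WDB} that each entity's messages are private however the others behave. As in \cite{WDB}, privacy is information theoretic, so cryptographic protocols are outside the model.

We use two notions of accuracy. A protocol has \emph{training error} $\varepsilon$ if it misclassifies at most $\varepsilon n$ records in expectation, on every dataset that satisfies the relevant assumption and under every partition. For \emph{test error}, entity $j$ draws $m=n/k$ independent records from a distribution $P_j$, and the union of the supports satisfies the assumption. The expected error on $\frac1k\sum_jP_j$ must then be at most $\varepsilon$.

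A private protocol with training error $\varepsilon$ has test error at most $e^\alpha\varepsilon+\delta$. To see this, replace one training record by the test record and apply the definition of privacy. We prove upper bounds for training error and lower bounds for test error, so our sample complexities hold for both notions.

\section{A Distributed Private Occam's Razor}
Let $Z=X\times\{\pm1\}$, and let $e_f(z)\in\{0,1\}$ indicate that $f$ misclassifies $z$. We write $\mu(g)$ for the integral of $g$ under a measure $\mu$. In each round of Algorithm \ref{alg:synth}, every entity publishes a synthetic version of its reweighted data.

\begin{algorithm}[h]
\caption{SynthBoost}\label{alg:synth}
\begin{algorithmic}[1]
\State $R\gets\lfloor2\log_2(2/\varepsilon)\rfloor+1$,\quad $R'\gets\lceil392\ln|Z|\rceil$,\quad $\alpha_0\gets\alpha/(4\sqrt{R(R'+1)\ln(1/\delta)})$
\State Give every $z\in Z$ weight $\varepsilon/2$. Call $z$ \emph{active} while its weight is at most $1$.
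\For{$t=1,\dots,R$}
  \For{each entity $j$}
    \State Let $\mu_j$ be the measure that gives each active record of $S^j$ its weight
    \State $N\gets\max\{0,\mu_j(Z)+\Lap(1/\alpha_0)\}$,\quad $q_1\gets$ uniform distribution on $Z$
    \For{$\tau=1,\dots,R'$}
      \State Draw $g_\tau\in\{\pm e_f:f\in\cC\}$ with probability $\propto\exp(\alpha_0(\mu_j(g)-Nq_\tau(g))/2)$
      \State $q_{\tau+1}\propto q_\tau\exp(g_\tau/14)$
    \EndFor
    \State Publish $\nu_j=\frac N{R'}\sum_{\tau\le R'}q_\tau$
  \EndFor
  \State Choose $f_t\in\cC$ minimizing $\sum_j\nu_j(e_f)$
  \State Multiply each active weight by $4$ where $f_t$ errs, and by $1/2$ elsewhere
\EndFor
\State \Return the majority vote of $f_1,\dots,f_R$
\end{algorithmic}
\end{algorithm}

\textbf{Privacy guarantee:} The weights are a public function on $Z$, and active weights are at most $1$. Each entity therefore runs $R(R'+1)$ mechanisms that are $\alpha_0$-private. By composition, the protocol is $(\alpha,\delta)$-private.

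\textbf{Utility guarantee:} The next theorem shows that this simple approach is optimal in the worst case.

\begin{theorem}\label{thm:occam}
\begin{enumerate}
\item[(a)] Let $X$ and $\cC$ be finite and $\delta>0$. SynthBoost has training error $\varepsilon$ on realizable data provided that
\[
n\ge C\,\frac{k\ln(2|\cC|)\sqrt{\ln(2|X|)\ln(1/\delta)}\,\ln^{3/2}(1/\varepsilon)}{\alpha\varepsilon}.
\]
\item[(b)] Let $b,v$ be positive integers, let $\ell=\ln(kbv/(\alpha\varepsilon))$, and suppose $\min\{b,v\}\ge C\ell^2$. There are $X$ and $\cC$ with $\log_2|X|\le b$ and $\log_2|\cC|\le v$ for which the following holds. Every $(\alpha,\delta)$-private protocol with $\delta\le c/(n^2\ln n)$ and test error $\varepsilon$ on realizable data has
\[
n\ge c\,\frac{kv\sqrt b}{\alpha\varepsilon\,\ell^2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}[Proof Sketch]
For (a), the total weight of the records barely grows, and every misclassified record ends with weight above $1$.

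For (b), first consider two entities, one with the positive records and one with the negative records. Their features have the same random biases, except for one planted feature that equals the label. Each entity sees many nearly constant features, so neither can recognize the planted one. Privacy limits the total sensitivity of the transcript to all the biases, and the product structure of protocols transfers this limit to the planted feature. With about $b$ features, the pair needs about $\sqrt b/\alpha$ records.

If $k/2$ pairs had the same planted feature, they could pool weak evidence about it, and the bound would gain only a factor $\sqrt k$. We therefore give each pair its own planted feature. The target concept is a short key, which computes the address of the planted feature from a second, noisy part of the example. We show that a private transcript cannot distinguish these addresses from independent random ones. Each pair must then solve its own problem. Taking independent copies gives the factor $v$. The full proofs are in Appendices \ref{app:upper} and \ref{app:occam}.
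\end{proof}

For a constant number of entities, ordinary decision trees already attain the worst case.

\begin{corollary}\label{cor:size}
Let $\cC$ be the decision trees with at most $M$ leaves on $b\ge C$ Boolean features, where $4\le M\le2^{b/4}$. Then $\widetilde O(kM\sqrt b/(\alpha\varepsilon))$ records suffice for test error $\varepsilon$ if $0<\delta\le\varepsilon/2$, and $\Omega(M\sqrt{kb}/(\alpha\varepsilon))$ are necessary if $\delta\le c/(n^2\ln n)$.
\end{corollary}

\section{Optimal Private Decision Trees}
We now turn to the problem of \cite{WDB}. Write $d=|H|\ge2$. A top-down learner needs enough records in every leaf that it splits, so its data requirement grows with the tree. Algorithm \ref{alg:hedge} avoids this by learning one distribution over $H$ and sampling the levels of the tree from it.

\begin{algorithm}[h]
\caption{NoisyHedge}\label{alg:hedge}
\begin{algorithmic}[1]
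\State $\eta\gets\gamma\varepsilon/4$,\quad $R\gets\lceil\eta^{-2}\ln d\rceil$,\quad $D\gets\lceil2\gamma^{-2}\ln(2/\varepsilon)\rceil$,\quad $w_1\gets$ uniform on $H$
\For{$t=1,\dots,R$}
  \State Entity $j$ publishes $\sum_{z\in S^j:\,\ip{w_t}{a(z)}<2\gamma}a(z)$ with independent noise in each coordinate
  \State $\hat g_t\gets\frac1n\cdot$(sum of the messages),\quad $w_{t+1}\propto w_t\exp(\eta\hat g_t)$
\EndFor
\State Draw $h_1,\dots,h_D$ independently from $\bar w=\frac1R\sum_{t\le R}w_t$
\State \Return the tree that evaluates $h_l$ at level $l$ and predicts the majority of the answers
\end{algorithmic}
\end{algorithm}

\textbf{Privacy guarantee:} Each message has $\ell_2$ sensitivity $2\sqrt d$ and $\ell_1$ sensitivity $2d$. Gaussian noise with standard deviation $\sigma=6\sqrt{dR\ln(1/\delta)}/\alpha$ gives $(\alpha,\delta)$-privacy. Laplace noise with scale $\sigma=2dR/\alpha$ gives pure privacy.

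\textbf{Utility guarantee:} The Gaussian version is optimal in all five parameters.

\begin{theorem}\label{thm:trees}
Consider data satisfying the Weak Learning Assumption with advantage $\gamma$.
\begin{enumerate}
\item[(a)] NoisyHedge returns a tree of size $(1/\varepsilon)^{O(1/\gamma^2)}$ and has training error $\varepsilon$ provided that
\[
n\ge C\,\frac{\sqrt{kd\ln d\,\ln(1/\delta)}}{\alpha\gamma\varepsilon}\quad\text{(Gaussian noise)},\qquad
n\ge C\,\frac{\sqrt k\,d\ln d}{\alpha\gamma^2\varepsilon^2}\quad\text{(Laplace noise)}.
\]
\item[(b)] Let $H$ be the $d$ coordinates of $\{\pm1\}^d$, let $\ell=\ln(kd/(\alpha\varepsilon))$, and suppose $d\ge C\ell^2/\gamma^2$. Every $(\alpha,\delta)$-private protocol with $\delta\le c/(n^2\ln n)$ and test error $\varepsilon$, whatever kind of classifier it outputs, has
\[
n\ge c\,\frac{\sqrt{kd/\ell}}{\alpha\gamma\varepsilon}.
\]
\end{enumerate}
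\end{theorem}
\begin{proof}[Proof Sketch]
The algorithm minimizes a hinge loss. Its noise averages out over entities and rounds, so no single count has to be accurate. For the lower bound we plant about $\gamma^{-2}\ln n$ features, each with a gap of order $\gamma$ between the two classes. An accurate classifier must depend on these features far more than on typical ones, and a private transcript does not locate them well enough. See Appendices \ref{app:upper} and \ref{app:trees}.
\end{proof}

\section{Reducing Communication}
NoisyCounts and NoisyHedge both send a number for every splitting function. In Algorithm \ref{alg:sketch}, an entity sends one number per round, for about $\sqrt d/(\gamma\varepsilon)$ rounds. Here $\operatorname{clip}_\Lambda$ is the projection onto $[-\Lambda,\Lambda]$.

\begin{algorithm}[h]
\caption{SketchBoost}\label{alg:sketch}
\begin{algorithmic}[1]
\State $\beta\gets1/(2d)$,\quad $\beta'\gets(2d\ln d)^{-1/2}$,\quad $R\gets\lceil16/(\beta'\gamma\varepsilon)\rceil$,\quad $\Lambda\gets\sqrt{2d\ln(4nR/\varepsilon)}$
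\State $\theta_1\gets0\in\mathbb R^H$,\quad $w_1\gets$ uniform on $H$
\For{$t=1,\dots,R$}
  \State Draw a shared uniformly random $s_t\in\{\pm1\}^H$
  \State Entity $j$ adds noise to $\sum_{z\in S^j}\operatorname{clip}_\Lambda(\ip{s_t}{a(z)})/(1+e^{\ip{\theta_t}{a(z)}})$
  \State It rounds the result randomly, without bias, to an adjacent integer and publishes it
  \State $\hat g_t\gets\frac1n\cdot$(sum of the messages)
  \State $\theta_{t+1}\gets\theta_t+\beta\hat g_ts_t+\beta'w_t$,\quad $w_{t+1}\propto w_t\exp((\beta/\beta')\hat g_ts_t)$
\EndFor
\State \Return $x\mapsto\sign(\sum_h\theta_t(h)h(x))$ for a uniformly random $t\in[R]$
\end{algorithmic}
\end{algorithm}

\textbf{Privacy guarantee:} Each sum has sensitivity $2\Lambda$. We use Gaussian noise with $\sigma=6\Lambda\sqrt{R\ln(1/\delta)}/\alpha$ for $(\alpha,\delta)$-privacy, or Laplace noise with scale $\sigma=2\Lambda R/\alpha$ for pure privacy.

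\textbf{Utility guarantee:} For constant $k,\gamma,\varepsilon$, the Gaussian version is optimal in data and in communication at once.

\begin{theorem}\label{thm:comm}
\begin{enumerate}
\item[(a)] Let $d\ge(\gamma\varepsilon)^{-2}$, and note that $R=O(\sqrt{d\ln d}/(\gamma\varepsilon))$. Under the Weak Learning Assumption, SketchBoost has training error $\varepsilon$ and each entity sends $O(R\log n)$ bits, provided that
\[
n\ge\frac{CR\sqrt{k\ln n\,\ln(1/\delta)}}\alpha\quad\text{(Gaussian noise)},\qquad
n\ge\frac{CR^{3/2}\sqrt{k\ln n}}\alpha\quad\text{(Laplace noise)}.
\]
\item[(b)] Let $H$ be the $d\ge C$ coordinates of $\{\pm1\}^d$. Every protocol, private or not, with test error $\varepsilon$ on data realizable by $H$ communicates $\Omega(\sqrt d)$ bits.
\item[(c)] Suppose the protocol in (b) outputs a tree over $H$ of depth at most $D$, where $1\le D\le d/4$. Then it communicates $\Omega(d/(D\ln d))$ bits. If it is $(\alpha,0)$-private, then also $n\ge cd/(\alpha\varepsilon D\ln d)$.
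\end{enumerate}
\end{theorem}
\begin{proof}[Proof Sketch]
Let $g_t$ be the negative gradient of the logistic loss. The weights $w_t$ look for a large coordinate of $g_t$, and their regret grows with $\|g_t\|_2^2$. The step along $s_t$ lowers the loss by an amount proportional to $\|g_t\|_2^2$. The step sizes make these two terms cancel. The lower bounds hide a planted feature among small random gaps of size $\eta$. Finding it takes about $\eta^2d$ bits. Exploiting the small gaps takes about $\eta^{-2}$ bits, and nearly that much depth in a tree. See Appendices \ref{app:upper} and \ref{app:comm}.
\end{proof}

\section{Conclusion}
We have found the worst-case price of distributing private data among $k$ entities. It is a factor of about $k\sqrt{\log|X|}$ for finite classes, while decision trees under weak learning need about $\sqrt{k|H|}/(\alpha\gamma\varepsilon)$ records. Some questions remain. Under pure privacy with unrestricted output, our bounds leave a gap between $|H|^{1/2}$ and $|H|^{3/4}$. SynthBoost runs in time polynomial in $|X|$ and $|\cC|$, so it is a statistical result only. The other two algorithms are efficient, but they are not top-down and we have not evaluated them experimentally.

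\appendix
\section{Appendix}

\subsection{Standard Facts}\label{app:facts}
\begin{enumerate}
\item[(F1)] \emph{Composition} \cite{DR,BS}. An adaptive composition of $R$ mechanisms, each $(\alpha_0,0)$-private, is $(R\alpha_0,0)$-private. It is $(\alpha,\delta)$-private if $\alpha_0\le\alpha/(4\sqrt{R\ln(1/\delta)})$. An adaptive composition of $R$ Gaussian mechanisms with $\ell_2$ sensitivity $\Delta$ is $(\alpha,\delta)$-private if $\sigma\ge3\Delta\sqrt{R\ln(1/\delta)}/\alpha$.
\item[(F2)] \emph{Exponential mechanism} \cite{DR}. Choosing among $N$ scores of sensitivity $1$ with probability proportional to $\exp(\alpha_0\cdot\text{score}/2)$ is $(\alpha_0,0)$-private. Since the choice has entropy at most $\ln N$, its expected score is within $(2/\alpha_0)\ln N$ of the maximum.
\item[(F3)] \emph{Multiplicative weights} \cite{CL}. If $w_t\propto\exp(\eta\sum_{s<t}g_s)$ on $N$ options, then every probability vector $w^*$ satisfies $\sum_t\ip{w^*-w_t}{g_t}\le\frac{\ln N}\eta+\frac\eta2\sum_t\|g_t\|_\infty^2$.
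\item[(F4)] \emph{Gaussian inequalities} \cite{BLM}. Under a standard Gaussian measure, bounded locally Lipschitz $g$ satisfy $\Ent(g^2)\le2\E\|\nabla g\|^2$, where $\Ent(G)=\E[G\ln G]-\E G\ln\E G$. If $\mu=N(0,\eta^2I)$ and $G$ is $1$-Lipschitz, then $|\E_\nu G-\E_\mu G|\le\eta\sqrt{2\,\mathrm{KL}(\nu\|\mu)}$ for every $\nu$.
\item[(F5)] \emph{Hypercontractivity} \cite{OD}. For $F$ on the uniform Boolean cube and $0\le\vartheta\le1$, we have $\sum_S\vartheta^{|S|}\hat F(S)^2\le\|F\|_{1+\vartheta}^2$.
\end{enumerate}

\subsection{Proofs of the Upper Bounds}\label{app:upper}
\begin{proof}[Proof of Theorem \ref{thm:occam}(a)]
Fix a round, condition on the past, and let $W_j=\mu_j(Z)$. By (F3),
\[
\frac1{R'}\sum_\tau\bigl(\mu_j(g_\tau)-W_jq_\tau(g_\tau)\bigr)\le W_j\Bigl(\frac{14\ln|Z|}{R'}+\frac1{28}\Bigr)\le\frac{W_j}{14}.
\]
Also $\max_g(\mu_j(g)-\nu_j(g))\le\frac1{R'}\sum_\tau\max_g(\mu_j(g)-Nq_\tau(g))$ and $\E|N-W_j|\le1/\alpha_0$. With (F2), these give
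\[
\E\max_f|\mu_j(e_f)-\nu_j(e_f)|\le W_j/14+4\ln(2|\cC|)/\alpha_0.
\]
Let $W=\sum_jW_j$, and let $W'$ be the active weight of the records that $f_t$ misclassifies. Some concept makes no errors, so $\E W'\le W/7+8k\ln(2|\cC|)/\alpha_0$. The total weight of the records changes by $3W'-(W-W')/2=\frac72W'-\frac12W$. Its final expectation is therefore at most
\[
\varepsilon n/2+28kR\ln(2|\cC|)/\alpha_0\le\varepsilon n.
\]
Consider a record on which at least half of the $f_t$ err. Either it became inactive, or its final weight is at least $(\varepsilon/2)2^{R/2}$. In both cases its weight exceeds $1$. So the number of errors is at most the total weight.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trees}(a)]
Write $\hat g_t=g_t+\xi_t$, where $\xi_t$ is the noise and $\|g_t\|_\infty\le1$. Both conditions on $n$ imply $n\ge2\sigma\sqrt k$, and hence $\E e^{\eta\xi_t(h)}\le e^{\eta^2/2}$. Let $\Psi_t=\ln\sum_h\exp(\eta\sum_{s<t}\hat g_s(h))$. Jensen's inequality and Hoeffding's lemma give
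\[
\E[\Psi_{t+1}-\Psi_t\mid\text{past}]\le\eta\ip{w_t}{g_t}+\eta^2.
\]
Since $\Psi_1=\ln d$ and $\Psi_{R+1}\ge\eta\sum_t\ip{w^*}{\hat g_t}$, we get $\frac1R\E\sum_t\ip{w^*-w_t}{g_t}\le2\eta$.

Let $\Phi(w)=\frac1n\sum_z(2\gamma-\ip w{a(z)})_+$. By \eqref{eq:margin}, $\Phi(w_t)\le\ip{w^*-w_t}{g_t}$. Convexity then gives $\E\Phi(\bar w)\le\gamma\varepsilon/2$. So the expected fraction of records with $\ip{\bar w}{a(z)}<\gamma$ is at most $\varepsilon/2$. On any other record, the sampled vote is wrong or tied with probability at most $e^{-D\gamma^2/2}\le\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comm}(a)]
By Hoeffding's inequality, the probability that any clipping occurs is at most $\varepsilon/2$. It suffices to show that the process without clipping has expected error at most $\varepsilon/2$.

Let $\Phi(\theta)=\frac1n\sum_z\ln(1+e^{-\ip\theta{a(z)}})$ and $g_t=-\nabla\Phi(\theta_t)$. Given the past and $s_t$, the number $\hat g_t$ has mean $\ip{s_t}{g_t}$ and variance at most $\bar\sigma^2=3k\sigma^2/n^2$. Put $V_t=\|g_t\|_2^2+\bar\sigma^2$. Using $\E\ip{s_t}u^4\le3\|u\|_2^4$, we have, given the past,
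\[
\E[\hat g_ts_t]=g_t,\qquad\E\hat g_t^2\le V_t,\qquad\E[\hat g_t^2\ip{s_t}{a(z)}^2]\le3dV_t.
\]
The logistic loss has second derivative at most $1/4$, and $|\ip{w_t}{a(z)}|\le1$. Since $\frac34\beta^2d\le\beta/2$,
\[
\E[\Phi(\theta_{t+1})\mid\text{past}]\le\Phi(\theta_t)-\beta\|g_t\|_2^2-\beta'\ip{w_t}{g_t}+\frac\beta2V_t+\frac{\beta'^2}4.
\]
Next apply (F3) to the vectors $\hat g_ts_t$ with $\eta=\beta/\beta'$. As $\beta'^2\ln d=\beta$, this gives
\[
\beta'\,\E\sum_t\ip{w^*-w_t}{g_t}\le1+\frac\beta2\,\E\sum_tV_t.
\]
Sum the first inequality over $t$ and add the second. The terms $\|g_t\|_2^2$ cancel. Since $\Phi\ge0$ and $\Phi(0)<1$,
\[
\frac1R\,\E\sum_t\ip{w^*}{g_t}\le\frac2{\beta'R}+\frac{\beta'}4+\frac{\beta\bar\sigma^2}{\beta'}.
\]
The first two terms are each at most $\gamma\varepsilon/8$, by the choice of $R$ and because $d\ge(\gamma\varepsilon)^{-2}\ge256$. The third is at most $\gamma\varepsilon/4$ if $n^2\ge k\sigma^2R/d$. Either condition on $n$ ensures this, since it gives $n\ge R\ge1/\varepsilon$ and so $\Lambda^2\le Cd\ln n$.

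In $g_t$, each record $z$ contributes $a(z)/n$ with a nonnegative weight, and this weight is at least $1/2$ if $z$ is misclassified. By \eqref{eq:margin}, $\ip{w^*}{g_t}$ is at least $\gamma$ times the error of $\theta_t$. The expected error is thus at most $\varepsilon/2$. Finally, each message is an integer of expected magnitude $n^{O(1)}$.
\end{proof}

\subsection{Tools for the Lower Bounds}\label{app:tools}
All our hard instances have the following form. Let $K=\lfloor k/2\rfloor$. There are $K$ \emph{positive} and $K$ \emph{negative} entities. Each of their records is \emph{live} with probability $8\varepsilon$, and is then labeled with the sign of the entity. Otherwise it is a fixed \emph{dummy} record that agrees with every target. If $k$ is odd, the last entity has only dummy records. When $H$ consists of the coordinates of a cube, the dummy is $((1,\dots,1),+1)$.

The \emph{live error} of a classifier is its error on a fresh live record of a random positive or negative entity. An instance will be drawn at random together with a target. A live record is \emph{bad} if it violates realizability, or \eqref{eq:margin}, for that target.

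\begin{lemma}\label{lm:reduce}
Suppose a live record of any entity is bad with probability at most $1/(50(n+1))$, over the instance and the record. Then a protocol with test error $\varepsilon$ has expected live error less than $1/4$.
\end{lemma}
\begin{proof}
Replacing bad records by the dummy gives a valid instance. With probability at least $49/50$, this changes neither the data nor a live test record. If $e$ is the expected live error, then $\varepsilon\ge\frac{2K}k\cdot8\varepsilon\,(e-\frac1{50})$. Since $2K/k\ge2/3$, we get $e\le\frac3{16}+\frac1{50}$.
\end{proof}

Our domains are finite, so each message has a density with respect to its average law over the sender's possible datasets. Multiplying these densities shows that, given the data, $\Pi$ has a density of the form
\begin{equation}\label{eq:rect}
\prod_jg_j(\pi,S^j)
\end{equation}
with respect to a fixed measure. This product form survives averaging over independent datasets. We write $\Hel(P,Q)=\|\sqrt P-\sqrt Q\|_2$, which is at least the total variation distance.

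\begin{lemma}[after \cite{BJKS}]\label{lm:cut}
Suppose the data of the positive and negative entities are independent, with laws depending on real parameters $a$ and $a'$ respectively. Let $Q^{a,a'}$ be the transcript density, and let the smooth family $t\mapsto Q^{t,t}$ have Fisher information $\cI(t)$. For $a'\le a$,
\[
\Hel(Q^{a,a},Q^{a',a'})\le\frac12\int_{a'}^a\sqrt{\cI(t)}\,dt,\qquad
\Hel(Q^{a,a'},Q^{a',a'})\le\sqrt2\,\Hel(Q^{a,a},Q^{a',a'}).
\]
\end{lemma}
\begin{proof}
The curve $t\mapsto\sqrt{Q^{t,t}}$ has speed $\frac12\sqrt{\cI(t)}$ in $L^2$, which gives the first bound. By \eqref{eq:rect} we can write $\sqrt{Q^{a,a'}}=A_aB_{a'}$ with nonnegative factors. Then
\[
\ip{A_aB_{a'}}{A_{a'}B_{a'}}+\ip{A_aB_a}{A_{a'}B_a}=\int A_aA_{a'}(B_a^2+B_{a'}^2)\ge2\ip{A_aB_a}{A_{a'}B_{a'}}.
\]
All the vectors here have unit norm. Substitute $\ip uv=1-\frac12\|u-v\|^2$ and drop one squared distance.
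\end{proof}

Let $J=[-\pi/2,\pi/2]$. For a vector of \emph{angles} $\varphi\in J^d$, let $\Ber_\varphi$ be the product distribution on $\{\pm1\}^d$ with means $\sin\varphi_i$. For interior angles, the functions $(x_i-\sin\varphi_i)/\cos\varphi_i$ are the scores of this family, and they are orthonormal. We identify a function $F:\{\pm1\}^d\to[-1,1]$ with its multilinear extension. Then $\partial_iF(\theta)\in[-1,1]$ does not depend on $\theta_i$, and Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_i(1-\theta_i^2)\,(\partial_iF(\theta))^2\le1\qquad\text{for }\theta\in[-1,1]^d.
\end{equation}

The next two lemmas concern an $(\alpha,\delta)$-private protocol in the following situation. All records are independent, and some $k'$ entities \emph{participate}. Each record of a participating entity $j$ is \emph{marked} with probability $p$. A marked record contains a field $x\sim\Ber_{\varphi^j}$ that is independent of the rest of the record. Nothing else depends on the angles. Let $Q$ be the transcript density, and put
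\begin{equation}\label{eq:kappa}
\kappa=8m^2\Bigl(\frac{p^2\alpha^2}d+p\delta\Bigr),\qquad\text{so that}\qquad k\kappa\le\frac{8n^2p^2\alpha^2}{kd}+4n^2\delta.
\end{equation}

\begin{lemma}\label{lm:fisher}
At interior angles, $\nabla_{\varphi^j}\ln Q=U+V$, where $\|U\|\le2mp\alpha$ always and $\E_Q\|V\|^2\le4m^2p\delta d$. Moreover, let $\cI_i$ be the Fisher information for shifting the $i$th angle of all participating entities together. Then $\sum_i\cI_i\le k'd\kappa$.
\end{lemma}
\begin{proof}
Let $z$ be one record of entity $j$, including its mark. Its score is $\sigma_i(z)=(x_i-\sin\varphi^j_i)/\cos\varphi^j_i$ if it is marked, and $0$ otherwise. The gradient is a sum of $m$ terms, one per record, of the form
\[
\E[\sigma(z)\mid\Pi=\pi]=\E_z[\sigma(z)(\Lambda(z,\pi)-1)],\qquad\Lambda(z,\pi)=Q(\pi\mid z)/Q(\pi).
\]
Let $\Lambda'$ be the projection of $\Lambda$ onto $[e^{-\alpha},e^\alpha]$, and let $r=\Lambda-\Lambda'$. Bessel's inequality, conditional on the mark, gives $\|\E_z[\sigma(\Lambda'-1)]\|\le p(e^\alpha-1)\le2p\alpha$. These parts sum to $U$.

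Since $Q$ is a mixture of the laws $Q(\cdot\mid z')$, the privacy inequalities hold between $Q(\cdot\mid z)$ and $Q$ in both directions. Hence $\E_Q|r(z,\cdot)|\le2\delta$ for every $z$. Also $\E_z|r|\le\E_z|\Lambda-1|\le2$ for every $\pi$. By Cauchy--Schwarz,
\[
\E_Q(\E_z[\sigma_ir])^2\le\E_Q\bigl[\E_z[\sigma_i^2|r|]\;\E_z|r|\bigr]\le4p\delta.
\]
Summing over $i$, and using the triangle inequality over the records, bounds $V$. In particular $\E_Q\|\nabla_{\varphi^j}\ln Q\|^2\le d\kappa$.

Finally, differentiate $\int Q=1$ in $\varphi^j_i$ and in $\varphi^{j'}_i$, where $j\ne j'$. This is allowed because $Q$ is a finite mixture with smooth weights. By the product form, the result says that the scores of $j$ and $j'$ are uncorrelated. Thus $\sum_i\cI_i=\sum_j\E_Q\|\nabla_{\varphi^j}\ln Q\|^2$.
\end{proof}

\begin{lemma}[One planted feature]\label{lm:plant}
Suppose half of the participating entities are positive and half are negative, and their marked records have the same law apart from $x$ and the label. Draw $\varphi\in J^d$ and $i\in[d]$ uniformly. Let entities of sign $\pm$ use $\varphi$ with its $i$th angle replaced by $\pm\pi/2$. Then the expected error of $T$ on a fresh marked record of a random participating entity is at least
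\[
\tfrac12-d^{-1/4}-2\sqrt{k'\kappa}.
\]
\end{lemma}
\begin{proof}
Let $F(x)$ be the prediction of $T$ averaged over the rest of a marked record, and let $Y=|\partial_iF(\sin\varphi)|$. The error equals $\frac12-\frac12\partial_iF(\sin\varphi)$, which is at least $\frac12-\frac12Y$.

In the \emph{null} experiment, all participating entities use $\varphi$ unchanged. There $i$ is independent of $(\Pi,\varphi)$, so \eqref{eq:bessel} gives $\E[Y\cos\varphi_i]\le d^{-1/2}$. As $\Pr(\cos\varphi_i\le d^{-1/4})\le d^{-1/4}$, we have $\E Y\le2d^{-1/4}$ in the null experiment.

Now fix $\varphi$ and $i$. By Lemma \ref{lm:cut}, extended to the endpoints of $J$ by continuity, and the triangle inequality,
\begin{equation}\label{eq:plant}
\Hel(Q^{\pi/2,-\pi/2},Q^{\varphi_i,\varphi_i})\le\frac{1+\sqrt2}2\int_J\sqrt{\cI_i(t)}\,dt.
\end{equation}
On average over $\varphi$ and $i$, the integral is $\pi$ times the mean of $\sqrt{\cI_i}$ at a uniform point of $J^d$. By Lemma \ref{lm:fisher}, this is at most $\pi\sqrt{k'\kappa}$. Planting therefore raises $\E Y$ by at most $4\sqrt{k'\kappa}$.
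\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:size}]
The upper bound follows from Theorem \ref{thm:occam}(a), since $\ln|\cC|=O(M\ln b)$. For the lower bound, let $r\ge M/4$ be the largest power of two with $2r+1\le M$. Use one feature to flag the dummy, $\log_2r$ features for a uniformly random block number, and $d=\lfloor b/2\rfloor$ features for $x$. In each block, plant a feature independently as in Lemma \ref{lm:plant}, with $k'=2K$ and $p=8\varepsilon/r$. The target is a tree with $2r+1$ leaves. Apply Lemma \ref{lm:plant} to each block, conditional on the parameters of the others. Lemma \ref{lm:reduce} then forces $k\kappa\ge1/256$, and \eqref{eq:kappa} gives $n\ge cr\sqrt{kd}/(\alpha\varepsilon)$.
\end{proof}

\subsection{Proof of Main Theorem \ref{thm:occam}(b)}\label{app:occam}
Let $L=4\lceil C_1\ell\rceil$ for a large constant $C_1$. The constants $C$ and $c$ of the theorem are chosen after $C_1$. Put
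\[
N=\lfloor b/(4L)\rfloor,\qquad r=\lfloor v/L^2\rfloor,\qquad p=8\varepsilon/r,
\]
and let $d$ be the power of two in $(b/8,b/4]$. Then $LN\ge b/8$ and $r\ge v/(2L^2)$. Suppose for contradiction that $n\le ckr\sqrt b/(\alpha\varepsilon)$. Then $n\le e^\ell$ and $mp\alpha\le8c\sqrt b$.

\medskip\noindent\textbf{The class.}
Identify $\mathbb F_2$ with $\{\pm1\}$, and $[d]$ with $\mathbb F_2^{\log_2d}$. Take binary matrices $A_1$ and $A_2$ with $L$ columns, and with $L/4$ and $\log_2d$ rows respectively. Let $A$ consist of all $q\le L/2$ of these rows. We require that
\begin{enumerate}
\item[(i)] every nontrivial combination of rows of $A$ has Hamming weight at least $L/10$, and
\item[(ii)] every nonzero vector in the kernel of $A_1$ has weight greater than $L/25$.
\end{enumerate}
The binary entropies of $1/10$ and $1/25$ are below $0.47$ and $0.243$. So random matrices fail with probability at most $2^{-0.03L}+2^{-0.007L}<1$, and suitable matrices exist.

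The domain consists of a dummy point, labeled $+1$, and all tuples
\[
(\tau,z,u,x)\in[r]\times\{\pm1\}^{L\times N}\times\mathbb F_2^{L/4}\times\{\pm1\}^d.
\]
A \emph{key} $s\in[N]^L$ selects one entry from each row of $z$, giving $z(s)\in\mathbb F_2^L$. A concept consists of one key for each block $\tau$. To label $(\tau,z,u,x)$ with the key $s$ of block $\tau$, look for $z'\in\mathbb F_2^L$ within distance $L/50$ of $z(s)$ such that $A_1z'=u$. By (ii) there is at most one. If it exists, the label is $x_i$ with $i=A_2z'$. Otherwise the label is $+1$. We have $\log_2|X|\le1+\log_2r+b/2+L/4\le b$ and $\log_2|\cC|\le rL\log_2N\le v$.

\medskip\noindent\textbf{The instance.}
Fix a symmetric distribution $\lambda$ on the interior of $J$, with a continuous density bounded away from zero, such that $\E_{\psi\sim\lambda}(1-|\sin\psi|)/2\le1/100$. It is a Lipschitz image of a Gaussian. By (F4), all its powers satisfy $\Ent(g^2)\le C_0\E\|\nabla g\|^2$ with one absolute constant $C_0$.

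Match the positive and negative entities in $K$ pairs. From now on $j$ indexes pairs. Independently for each block $\tau$, draw a uniform key $s$. Then, independently for each pair $j$, draw $\psi_j\sim\lambda^{L\times N}$ and a uniform $\varphi_j\in J^d$, and set
\[
\zeta_j=\sign(\psi_j),\qquad\omega_j=(u_j,i_j)=A\,\zeta_j(s).
\]
A live record picks a uniform block $\tau$. For the entity of sign $\pm$ in pair $j$, it is $(\tau,z,u_j,x)$. Here $z\sim\Ber_{\psi_j}$, and independently $x\sim\Ber_{\varphi_j}$ with coordinate $i_j$ overwritten by $\pm1$.

Averaging over $\psi_j$, the bits of $z(s)$ differ from those of $\zeta_j(s)$ independently, each with probability at most $1/100$. If at most $L/50$ of them differ, the target labels the record correctly. So a record is bad with probability at most $e^{-L/5000}\le1/(50(n+1))$. By Lemma \ref{lm:reduce}, it suffices to show that the expected error is at least $1/4$ on each pair and block.

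\medskip\noindent\textbf{The ideal experiment.}
Fix a block and condition on the parameters of all other blocks. Call the experiment above \emph{real}. In the \emph{ideal} experiment, the $\omega_j$ of this block are instead uniform and independent of everything else. Fix $j$ and condition on all parameters except $(\varphi_j,i_j)$. Lemma \ref{lm:plant} applies with $k'=2$. It shows that the ideal error on pair $j$ in this block is at least $\frac12-d^{-1/4}-2\sqrt{2\kappa}\ge0.4$.

By (i), $A$ has full row rank. So $(\omega_j,\varphi_j)_{j\le K}$ has the same law in both experiments and is independent of $s$. We condition on these variables for the rest of the proof. The error on pair $j$ is then a function of $(\Pi,\psi_j)$. It remains to show that the real and ideal laws of $(\Pi,\psi_j)$ are within total variation distance $1/10$.

Given $s$, the real $\psi_j$ are independent, and their densities with respect to $\lambda^{L\times N}$ are
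\begin{equation}\label{eq:rho}
\rho_j=2^q\,\mathbf 1[A\zeta_j(s)=\omega_j]=1+\sum_w\pm\chi_{S(w,s)}(\zeta_j).
\end{equation}
Here $w$ ranges over the nonzero vectors in the row span of $A$, the set $S(w,s)$ is $\{(l,s_l):w_l=1\}$, and $\chi_S$ is the product of the entries in $S$.

All expectations below are in the ideal experiment, with an independent uniform $s$. By \eqref{eq:rect}, the $\psi_j$ remain independent given $\Pi$. Let $F_j$ be the posterior density of $\psi_j$ with respect to $\lambda^{L\times N}$. It is bounded, smooth and positive on the open cube. Put $B=2^{60}$ and $t_0=LN/(4B)$. For $C$ large, $N\ge B$ and $t_0\ge L$.

\medskip\noindent\textbf{Step 1: the posterior density is rarely large.}
Let $a(t)=\Pr(\ln F_j(\psi_j)\ge t)$. We claim that
\begin{equation}\label{eq:tail}
a(2t_0)\le2^{-L}+Cm^2p\delta.
\end{equation}
The gradient of $\ln F_j$ is the sum of the scores of the two entities in pair $j$. Apply Lemma \ref{lm:fisher} to the field $z$. It shows that $\nabla\ln F_j=U+V$, with $\|U\|\le4mp\alpha$ and $\E\|V\|^2\le16m^2p\delta LN$.

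Fix a transcript and $t\ge t_0$, and let $g=\sqrt{F_j}\cdot\min\{1,(\ln F_j-t)_+\}$. By Markov's inequality, $g$ vanishes outside a set of prior measure $e^{-t}$. Jensen's inequality then gives $\Ent(g^2)\ge t\,\E_\lambda g^2$. Also
\[
g^2\ge F_j\mathbf 1[\ln F_j\ge t+1],\qquad\|\nabla g\|^2\le\tfrac94F_j\|\nabla\ln F_j\|^2\,\mathbf 1[\ln F_j\ge t].
\]
Apply the log-Sobolev inequality to $g$ and average over the transcript:
\[
t\,a(t+1)\le\tfrac92C_0\bigl((4mp\alpha)^2a(t)+\E\|V\|^2\bigr).
\]
For $c$ small we have $t_0\ge9C_0(4mp\alpha)^2$, so $a(t+1)\le a(t)/2+288C_0Bm^2p\delta$. Iterating $L$ times from $t_0$ proves \eqref{eq:tail}.

\medskip\noindent\textbf{Step 2: one pair says almost nothing about the key.}
Let $R_j=\E[\rho_j\mid\Pi,s]$. For a fixed transcript, define a function on $\{\pm1\}^{L\times N}$ by
\[
G_j(\zeta)=\E_\lambda\bigl[F_j\,\mathbf 1[\ln F_j<2t_0]\bigm|\sign(\psi_j)=\zeta\bigr].
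\]
Then $0\le G_j\le e^{2t_0}$. Its mean is $1-b_j$, where $b_j\ge0$ depends on $\Pi$ but not on $s$, and $\E b_j=a(2t_0)$. Since $\rho_j\ge0$, \eqref{eq:rho} gives
\[
R_j\ge1-b_j-e_j,\qquad\text{where }e_j=\sum_w|\hat G_j(S(w,s))|.
\]
Take $\vartheta=B/N$ in (F5). We have $\|G_j\|_{1+\vartheta}^2\le e^{4t_0\vartheta}=e^L$. For fixed $w$, the set $S(w,s)$ is uniform among $N^{|w|}$ sets of size $|w|$. Using (i),
\[
\E_s\,\hat G_j(S(w,s))^2\le(\vartheta N)^{-|w|}e^L\le2^{-6L}e^L\le2^{-4L}.
\]
There are fewer than $2^q$ vectors $w$, and $q\le L/2$. Hence $2^q\,\E_se_j\le2^{-L}$.

\medskip\noindent\textbf{Step 3: combining the pairs.}
By posterior independence, the real law of $(\Pi,\psi_j)$ has density
\[
\mathcal L=\E_s\Bigl[\rho_j\prod_{j'\ne j}R_{j'}\Bigr]
\]
with respect to the ideal law. The $R_{j'}$ are nonnegative, so their product is at least $1-\sum_{j'\ne j}(b_{j'}+e_{j'})$. Let $\bar\rho=\E_s\rho_j$. Since $0\le\rho_j\le2^q$, Step 2 gives $\mathcal L\ge\bar\rho\,(1-\sum_{j'\ne j}b_{j'})-K2^{-L}$. Therefore
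\[
(1-\mathcal L)_+\le|1-\bar\rho|+\sum_{j'\ne j}b_{j'}+K2^{-L}.
\]
(If the sum of the $b_{j'}$ exceeds $1$, this holds trivially.)

By \eqref{eq:rho}, $\bar\rho-1$ is a signed sum, over $w$, of products of $|w|$ row averages of $\zeta_j$. Each product has second moment $N^{-|w|}\le2^{-6L}$. So $\E|1-\bar\rho|\le2^{-L}$. With \eqref{eq:tail}, the total variation distance is
\[
\E(1-\mathcal L)_+\le(2K+1)2^{-L}+Cn^2\delta\le1/10.
\]
The real error is thus at least $0.3$ on every pair and block, contradicting Lemma \ref{lm:reduce}. Hence $n>ckr\sqrt b/(\alpha\varepsilon)$, and $r=\Omega(v/\ell^2)$. \qed

\subsection{Proof of Theorem \ref{thm:trees}(b)}\label{app:trees}
Let the marked records be the live ones, so $p=8\varepsilon$. If $\gamma>1/20$, use the instance of Lemma \ref{lm:plant} with $k'=2K$. It has advantage $1/2$. Lemma \ref{lm:reduce} and \eqref{eq:kappa} give $n\ge c\sqrt{kd}/(\alpha\varepsilon)$, which suffices.

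Now let $\gamma\le1/20$, and suppose $n\le c\sqrt{kd/\ell}/(\alpha\gamma\varepsilon)$. Then $\ln n\le\ell$. Put
\[
\Delta=5\gamma\le\pi/12,\qquad L=\ln(100(n+1))\le9\ln n,\qquad\rho=L/(\gamma^2d)\le1/2.
\]
Place each coordinate in a planted set $I$ independently with probability $\rho$. At an unplanted coordinate, both signs use one angle, uniform on $[-\pi/4,\pi/4]$. At a planted coordinate, sign $\pm$ uses $t\pm\Delta$, where $t$ is uniform on $[-\pi/6,\pi/6]$. These choices are independent across coordinates. The target $w^*$ is uniform on $I$. If $I$ is empty, all live records count as bad.

We have $|I|\ge\rho d/2$ except with probability $e^{-L}$. Given $I$, the variables $yx_i$ for $i\in I$ of a live record are independent, with mean $\frac3\pi\sin\Delta\ge4\gamma$. By Hoeffding's inequality, a live record violates \eqref{eq:margin} with total probability at most $2e^{-L}$. So Lemma \ref{lm:reduce} applies.

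Let $\theta^\pm$ be the mean vectors of the two signs. The live error is $\frac12-\frac14(T(\theta^+)-T(\theta^-))$. Let $Y_i=|\partial_iT(\theta)|$, where $\theta$ is a uniform point on the segment from $\theta^-$ to $\theta^+$. Given $\Pi$, this does not depend on the angles at coordinate $i$. All angles lie in $[-\pi/4,\pi/4]$, so \eqref{eq:bessel} gives $\sum_iY_i^2\le2$. Write $\E_i$ for expectation conditional on $i\in I$. Integrating along the segment, Lemma \ref{lm:reduce} implies
\begin{equation}\label{eq:adv}
1<\E[T(\theta^+)-T(\theta^-)]\le2\Delta\rho\sum_i\E_iY_i.
\end{equation}

Let $\E_i^*$ denote the experiment of $\E_i$, modified so that both signs use $t-\Delta$ at coordinate $i$. Its law has density at most $3$ with respect to the original law, because a coordinate is unplanted with probability at least $1/2$. Hence
\[
\sum_i\E_i^*Y_i^2\le6,\qquad\text{while}\qquad\sum_i\E_iY_i^2\le2/\rho.
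\]
Given $t$ and the other angles, let $h_i$ be the Hellinger distance between the transcripts of these two experiments. By Lemma \ref{lm:cut} and Cauchy--Schwarz, $h_i^2$ is at most $2\Delta^2$ times the average of $\cI_i$ over $[t-\Delta,t+\Delta]$. Giving both signs a uniform angle from this interval again has density at most $3$ with respect to the original law. By Lemma \ref{lm:fisher},
\[
\sum_i\E h_i^2\le6\Delta^2\,\E\sum_i\cI_i\le6\Delta^2kd\kappa.
\]
Writing $P-Q=(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)$ and applying Cauchy--Schwarz gives
\[
\E_iY_i\le\E_i^*Y_i+\sqrt{\E h_i^2}\,\sqrt{2\E_iY_i^2+2\E_i^*Y_i^2}.
\]
Sum over $i$ and apply Cauchy--Schwarz once more. The right side of \eqref{eq:adv} is at most
\[
2\Delta\Bigl(\rho\sqrt{6d}+\sqrt{60\rho\Delta^2kd\kappa}\Bigr)=O\Bigl(\frac L{\gamma\sqrt d}+\gamma\sqrt{Lk\kappa}\Bigr).
\]
By \eqref{eq:kappa} and our assumptions on $d$, $n$ and $\delta$, this is less than $1$. This contradicts \eqref{eq:adv}. \qed

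\subsection{Proof of Theorem \ref{thm:comm}(b) and (c)}\label{app:comm}
Let $\Gamma:\mathbb R\to J$ be the $2\pi$-periodic, $2$-Lipschitz function that equals $\pm\pi/2$ within distance $\pi/4$ of $\pm\pi/2$. Draw $\varphi\in[-\pi,\pi]^d$ and $i\in[d]$ uniformly, and draw $\xi=(\xi^+,\xi^-)\sim N(0,\eta^2I_{2d})$. The value $\eta\le1/20$ is chosen below. In the \emph{null} experiment, live records of sign $\pm$ have angles $\Gamma(\varphi+\xi^\pm)$. In the \emph{planted} experiment, we first replace $\varphi_i$ by $\pm\pi/2$.

With probability at least $0.99$, both $|\xi_i^\pm|\le\pi/4$, and then the planted instance is labeled by $x_i$. As in Lemma \ref{lm:reduce}, the expected live error is at most $\frac3{16}+0.01<\frac14$.

\medskip\noindent\textbf{Information.}
Let $B$ bound the mutual information between $\xi$ and $\Pi$, for every $(\varphi,i)$ and in both experiments. We may take $B$ to be the communication of the protocol. For a pure private protocol we may also take $B=3\alpha np$, where $p=8\varepsilon$. Indeed, with $N$ live records, the transcript density is within a factor $e^{\pm\alpha N}$ of its value on the all-dummy dataset. Since $\E e^{\alpha N}\le e^{2\alpha np}$ and $\E e^{-\alpha N}\ge e^{-\alpha np}$, the posterior density of $\xi$ is at most $e^{3\alpha np}$ times its prior density. It thus suffices to show that $B\ge c\sqrt d$ in (b), and that $B\ge cd/(D\ln d)$ in (c).

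After averaging over $\xi$, the data of the two signs are independent given $(\varphi,i)$, so Lemma \ref{lm:cut} applies. In the null experiment, the score with respect to $\varphi$ is $\E[\xi^++\xi^-\mid\Pi]/\eta^2$. By (F4), $\sum_i\cI_i\le4B/\eta^2$. Now argue as in \eqref{eq:plant}, integrating over $[-\pi,\pi]$. Whatever value $\varphi_i$ takes in the null experiment, the total variation distance between the planted and null transcripts is, on average over $i$ and the other coordinates, at most
\[
\tau=C\sqrt{B/(\eta^2d)}.
\]

\medskip\noindent\textbf{Arbitrary classifiers.}
Take $\eta=d^{-1/4}$, and let $\theta^\pm$ be the planted mean vectors. The bound on the live error gives $\E[T(\theta^+)-T(\theta^-)]>1$. By \eqref{eq:bessel}, for fixed $T$ the maps $\xi^\pm\mapsto T(\theta^\pm)$ are $2$-Lipschitz. By (F4), replacing $\xi$ in $\theta^\pm$ by an independent copy changes this expectation by at most $4\eta\sqrt{2B}$.

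By multilinearity, averaging over the copy replaces $\theta^\pm$ by its mean $\bar\theta^\pm$. These two vectors agree outside coordinate $i$, so $T(\bar\theta^+)-T(\bar\theta^-)\le2Y$, where $Y=|\partial_iT(\bar\theta^+)|$. Compare with the null experiment conditioned on $|\varphi_i|\le\pi/8$, an event of probability $1/8$. There the $i$th averaged mean has absolute value at most $\sin(\pi/4)+2\eta\le0.9$. So \eqref{eq:bessel} gives $\E Y\le C/\sqrt d$ in that experiment. Altogether,
\[
1<4\eta\sqrt{2B}+2C/\sqrt d+2\tau,
\]
which forces $B\ge c\sqrt d$.

\medskip\noindent\textbf{Trees.}
Take $\eta'=1/(20\sqrt D)$ and $\eta=\eta'/(C\sqrt{\ln d})$, so that $\|\xi\|_\infty\le\eta'$ with probability at least $0.99$. Let $Y_i$ be the probability that $T$ queries coordinate $i$ on a \emph{reference} point drawn from $\Ber_{\Gamma(\varphi)}$. Then $\sum_iY_i\le D$. So $\E Y_i\le1/4$ in the null experiment, and $\E Y_i\le1/4+\tau$ in the planted one.

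Remove repeated queries from $T$, and cut it off at every node that queries $i$. Suppose $\|\xi\|_\infty\le\eta'$. At each remaining node, the angle for either sign is within $2\eta'$ of the reference angle. The two laws of the answer then have Hellinger affinity at least $\cos\eta'\ge1-\eta'^2/2$. By induction on depth, the two laws of the leaf reached have affinity at least $1-D\eta'^2/2$. Their total variation distance is therefore at most $\eta'\sqrt D=1/20$.

A reference point reaches an original leaf with probability $1-Y_i$, and each such leaf is wrong for one of the two signs. So the live error is at least $(1-Y_i)/2-1/20$ when $\|\xi\|_\infty\le\eta'$. Taking expectations,
\[
\tfrac14>0.99\cdot0.45-\tfrac12\bigl(\tfrac14+\tau\bigr).
\]
Hence $\tau>1/10$, and $B\ge c\eta^2d=\Omega(d/(D\ln d))$. \qed

\end{document}
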